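# Balanced Weighted Lasso Estimates for Sparse Logistic Regression: Minimax Oracle Inequalities with Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** For logistic regression with covariates bounded by $L$ and a $d^*$-sparse parameter of $\ell_1$-norm at most $B$, Huang, Gao, Zhang and Li bound the squared prediction error of the weighted Lasso by a multiple of $e^{2LB}d^*\log p/n$. We keep their penalty and design condition, and replace the likelihood by a truncated covariate balancing loss. The factor $e^{2LB}$ then becomes the mean inverse conditional variance $V$ of the response, which is at most $4e^{LB}$ and can be far smaller. The new rate is minimax optimal up to a constant whenever $\ell_1$-consistent estimation is possible and $p\ge d^{*2}$. It holds up to logarithms at sample sizes nearly linear in $d^*$. Bounded measurement error adds only a multiple of its mean square, and $V$ need not be known. We also give a model in which the weighted Lasso with the logistic or the exponential loss misses our rate by a power of $d^*$, for every tuning parameter and all covariate-dependent weights.

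## 1 Introduction

Binary outcomes are often recorded with more covariates than observations, as in gene expression studies. When few covariates matter, the usual tool is logistic regression with the Lasso penalty of Tibshirani (1996). For a row vector $X\in\mathbb R^p$ and $Y\in\{0,1\}$, the model is
$$P(Y=1\mid X)=\sigma(X\beta^*),\qquad \sigma(t)=\frac{e^t}{1+e^t},\tag{1.1}$$
where $\beta^*$ has $d^*$ non-zero entries.

Oracle inequalities for the penalized likelihood go back to van de Geer (2008) and Bunea (2008), and Kwemou (2016) studies data-driven weights. Our starting point is Theorem 2.1 of Huang et al. (2020). It assumes $\|X\|_\infty\le L$, $\|\beta^*\|_1\le B$ and a restricted eigenvalue condition. Apart from design constants and remainder terms, it states that
$$\|\hat\beta-\beta^*\|_1\lesssim e^{LB}d^*\sqrt{\frac{\log p}{n}},\qquad \mathrm E^*\{X^*(\hat\beta-\beta^*)\}^2\lesssim e^{2LB}\,\frac{d^*\log p}{n}.\tag{1.2}$$
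Here $\mathrm E^*$ integrates over a new covariate vector $X^*$. The exponential factors come from the smallest curvature of the likelihood.

Several lines of work bear on these factors. Alquier et al. (2019) and Abramovich and Grinshtein (2019) replace $\log p$ by $\log(ep/d^*)$, but their constants still depend on a curvature bound. Belloni et al. (2016) control the curvature of the likelihood through the harmonic mean of the conditional variances, at a cost depending on the sparsity. Polynomial dependence on the signal strength is known for Gaussian and similarly regular designs (Chardon et al., 2024; Matsumoto and Mazumdar, 2025; Chen and Mazumdar, 2026). Those results do not cover general bounded designs.

The best exponent we know of comes from the exponential loss. For Ising models, the analysis of Vuffray et al. (2016) gives a factor that in our notation is $e^{LB}$ in squared error, provided $n\gtrsim e^{LB}d^{*2}\log p$.

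Our loss comes from propensity score estimation. Imai and Ratkovic (2014) introduced its estimating equation, and Zhao (2019) studied it as a convex loss. Tan (2020) showed that a one-sided version controls relative errors, and analysed it with a Lasso penalty. Sverdrup and Hastie (2026) give algorithms. We show that, after truncation, this loss has a rate governed by
$$V=\mathrm E\{1/\mathrm{Var}(Y\mid X)\},$$
an average in place of a worst case. Our contributions are the following.

- Theorem 2.1 replaces $e^{LB}$ and $e^{2LB}$ in (1.2) by $\sqrt V$ and $V$. It needs no bound on $\|\beta^*\|_1$ and allows the covariates to be observed with error.
- Theorem 3.1 attains this rate without knowledge of $V$, $B$ or $d^*$.
- Theorem 4.1 gives matching minimax lower bounds, including the measurement error term.
- Theorem 4.2 shows that the earlier losses cannot attain the rate. In a model with $V\le5$, our squared error has order $d^*\log p/n$. The exponential loss gives at least $d^{*2}\log p/n$, and the likelihood at least $d^{*3}\log p/n$.

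Section 2 defines the estimate and states the oracle inequalities. Section 3 treats tuning, Section 4 gives the lower bounds, and Section 5 contains the proofs. Throughout, $c$ and $C$ are positive numerical constants, which we have not optimized.

## 2 Weighted Lasso Estimates and Oracle Inequalities

### 2.1 $\ell_1$-penalized regression with a truncated balancing loss

We observe independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$. The vector $X$ may be an inexact record of the true covariates $X^\circ$:
$$P(Y=1\mid X^\circ,X)=\sigma(f),\qquad f=X^\circ\beta^*,\qquad u=(X-X^\circ)\beta^*.$$
Model (1.1) is the case $X=X^\circ$. Put
$$\omega(t)=\frac1{\sigma'(t)}=2+2\cosh t,\qquad \omega_\tau(t)=\min\{\omega(t),\tau\},\qquad V=\mathrm E\,\omega(f).$$
For $\tau>0$, define the score and the loss by
$$\psi_\tau(y,t)=\omega_\tau(t)\{\sigma(t)-y\},\qquad l_\tau(y,t)=\int_0^t\psi_\tau(y,z)\,dz .$$
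Explicitly,
$$\psi_\tau(0,t)=\min\{1+e^t,\ \tau\sigma(t)\},\qquad \psi_\tau(1,t)=-\psi_\tau(0,-t).\tag{2.1}$$
Hence $l_\tau$ is convex, $\tau$-Lipschitz and bounded below.

For $\tau\le4$, this is the logistic loss up to scaling and an additive constant. As $\tau\to\infty$ it becomes the balancing loss, whose conditional expected curvature at $f$ equals one for every $f$, and whose score has variance $V$. We truncate the score at a level growing with $n$, as Catoni (2012) and Sun et al. (2020) do for heavy-tailed data. Here truncation creates no bias, because $\psi_\tau(Y,f)$ has conditional mean zero for every $\tau$.

Let $W=\mathrm{diag}(w_1,\dots,w_p)$ contain fixed positive weights. Our estimate is any solution of the convex program
$$\hat\beta\in\operatorname*{argmin}_{\beta:\ \max_i|X_i\beta|\le T}\Big\{\frac1n\sum_{i=1}^n l_\tau(Y_i,X_i\beta)+\lambda\|W\beta\|_1\Big\}.\tag{2.2}$$
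The constraint is needed only in case (c) below. Elsewhere one may take $T=\infty$.

### 2.2 Oracle inequalities

We use two assumptions.

- **Assumption 1.** $\|X\|_\infty\le L$ almost surely. We write $L_w=L/\min_jw_j$.
- **Assumption 2.** $|u|\le1$ almost surely, and $\mathrm Eu^2\le\eta^2$.

The measurement error need not be centered or independent of $X^\circ$. Let $H=\{j:\beta_j^*\ne0\}$, $d^*=|H|\ge1$ and $\Sigma=\mathrm E X^TX$.

**Definition 1.** The weighted compatibility factor is
$$\Gamma=\sup\Big\{\frac{\|W_Hb_H\|_1^2}{b^T\Sigma b}:\ b\neq0,\ \ \|W_{H^c}b_{H^c}\|_1\le3\|W_Hb_H\|_1\Big\}.$$

The Stabil Condition of Huang et al. (2020) requires $b^T\Sigma b\ge\kappa\|b_H\|_2^2-\varepsilon_n$ on a set containing this cone. Their Weighted Stabil Condition has $W_Hb_H$ in place of $b_H$. Applying either condition to $tb$ and letting $t\to\infty$ removes $\varepsilon_n$ on the cone. By the Cauchy–Schwarz inequality, the two conditions therefore imply, respectively,
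$$\Gamma\le\kappa^{-1}\sum_{j\in H}w_j^2\qquad\text{and}\qquad\Gamma\le d^*/\kappa.\tag{2.3}$$

Let $n\ge3$ and $0<\delta<1/3$, and set $a=n^{-1}\log(2p/\delta)$.

**Theorem 2.1.** *Suppose that Assumptions 1 and 2 hold, that $\Gamma<\infty$, and that*
$$\mathrm E\,\omega_\tau(f)\le a\tau^2,\qquad \lambda\ge100L_wa\tau,\qquad 1+\log(nV/\delta)\le T\le\infty.\tag{2.4}$$
*Put $D=\Gamma+\eta^2/\lambda^2$, and fix one of the following cases:*

- *(a) $L_w\lambda D\le c$, with $K=1$;*
- *(b) no further condition, with $K=1+L_w(\|W\beta^*\|_1+\eta^2/\lambda)$;*
- *(c) $L_w^2Da\log^2n\le c$, with $K=T<\infty$.*

*Then, with probability at least $1-3\delta$, every solution of (2.2) satisfies*
$$\|W(\hat\beta-\beta^*)\|_1\le CK\lambda D,\qquad \mathrm E^*\{X^*(\hat\beta-\beta^*)\}^2\le CK^2\lambda^2D.\tag{2.5}$$
*In case (b), $D$ may be replaced in (2.5) by $\min\{D,1/(L_w\lambda)\}$.*

For any $v\ge V$, the values $\tau=\sqrt{v/a}$ and $\lambda=100L_w\sqrt{va}$ meet the first two conditions in (2.4). In case (a) they give
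$$\mathrm E^*\{X^*(\hat\beta-\beta^*)\}^2\le C\Big\{v\,L_w^2\,\Gamma\,\frac{\log(2p/\delta)}n+\eta^2\Big\}.\tag{2.6}$$

**Remark 1.** The proof of Huang et al. (2020) uses model (1.1), so $\eta=0$ and $V\le\omega(LB)\le4e^{LB}$. In view of (2.3), our bounds depend on the weights and on $\kappa$ as theirs do. Their factor $2\omega(LB)$ is replaced by $CK\sqrt v$, and all their terms in $\varepsilon_n$ disappear. For weights of comparable size, case (b) has $K\lesssim1+LB$. Even the choice $v=\omega(LB)$ therefore halves their exponent at every sample size.

**Remark 2.** Take $\eta=0$ and unit weights, with $L$ and $\kappa$ of order one. Case (a) requires $n\gtrsim vd^{*2}\log(p/\delta)$. Case (c) requires only $n\gtrsim d^*\log(p/\delta)\log^2n$, and multiplies (2.6) by $\log^2(nv/\delta)$. Neither case involves $\|\beta^*\|_1$.

**Remark 3.** In case (a), $W$ and $\lambda$ may depend on the data in any way. With probability at least $1-C\delta\log n$, the bounds hold simultaneously for all $W$ and $\lambda$ satisfying the hypotheses. This is shown at the end of Section 5.1.

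The $\ell_1$ bound applies to each coordinate, which gives a selection guarantee at once.

**Corollary 2.1.** *On the event of Theorem 2.1, if $w_j|\beta_j^*|>2CK\lambda D$ for all $j\in H$, then $\{j:w_j|\hat\beta_j|>CK\lambda D\}=H$.*

## 3 Data-dependent Tuning

The values of $\tau$ and $\lambda$ in (2.6) use an upper bound on $V$. A plug-in estimate of $V$ can be much too large if the pilot estimate is poor. We instead use the identity $\omega=\max_g(2g-g^2/\omega)$. It yields a lower confidence bound that is valid for every pilot and accurate for a good one.

Let $\hat\beta_\tau$ solve (2.2) with $T=\infty$ and $\lambda=100L_wa\tau$. Let $\mathcal T$ be the set of powers of two in $[1,2n]$. Let $\mathbb P_n'$ be the empirical measure of a second, independent sample of size $n$. We *flag* $\tau\in\mathcal T$ if
$$\max_{\tau'\in\mathcal T}\ \mathbb P_n'\big[\omega_\tau(X\hat\beta_{\tau'})-2^{-12}\psi_\tau(Y,X\hat\beta_{\tau'})^2\big]>2^{14}a\tau^2.\tag{3.1}$$
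Let $\check\tau$ be the largest flagged value, or $1$ if none is flagged. Put $\hat\tau=2^{21}\check\tau$. The procedure uses only the data, $L$, $W$ and $\delta$.

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold, $a\le1/4$, $p\ge2+\log_2n$, and $L_w^2\Gamma\sqrt{Va}+\eta^2/\sqrt a\le c$. Then, with probability at least $1-67\delta$,*
$$\|W(\hat\beta_{\hat\tau}-\beta^*)\|_1\le C\Big(L_w\Gamma\sqrt{Va}+\frac{\eta^2}{L_w\sqrt a}\Big),\qquad \mathrm E^*\{X^*(\hat\beta_{\hat\tau}-\beta^*)\}^2\le C(L_w^2\Gamma Va+\eta^2).$$

## 4 Lower Bounds and Comparison of Methods

### 4.1 Minimax lower bounds

Fix $B\ge2$, $d\ge2$, $p\ge4d$ and $0\le\eta\le1$. Let $\mathcal P$ consist of the models satisfying Assumptions 1 and 2 with $L=1$, $\Sigma=I$, $d^*\le d$ and $V\le\omega(B)$. Let $\mathcal P_B$ be the subclass with $\|\beta^*\|_1\le B$. In these classes the prediction error equals $\|\hat\beta-\beta^*\|_2^2$. Put $r=e^B\log(p/d)/n$.

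**Theorem 4.1.** *For every estimator $\tilde\beta$, each of the following inequalities holds with probability at least $1/8$ under some model in the indicated class:*
$$\begin{aligned}
\|\tilde\beta-\beta^*\|_1&\ge c\min\{d\sqrt r+\sqrt d\,\eta,\ 1\}&&\text{in }\mathcal P_B,\\
\|\tilde\beta-\beta^*\|_2^2&\ge c\,(\min\{dr,\sqrt r,1\}+\eta^2)&&\text{in }\mathcal P_B,\\
\|\tilde\beta-\beta^*\|_2^2&\ge c\,(\min\{dr,1\}+\eta^2)&&\text{in }\mathcal P.
\end{aligned}$$

To compare with Theorem 2.1, let $p\ge d^2$ and fix $\delta$. Take $W=I$, $v=\omega(B)$, $\tau=\sqrt{v/a}$ and $\lambda=\max\{100\sqrt{va},\eta/\sqrt d\}$, so that $D\le2d$.

Case (a) matches all three lower bounds up to constants when $d\sqrt r+\sqrt d\,\eta$ is small. By the first bound, uniform $\ell_1$-consistency is impossible unless this quantity tends to zero. So case (a) gives the exact minimax rates throughout the range of $\ell_1$-consistency.

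Outside that range a gap remains. Case (c) matches the third bound up to a factor $\log^2(nv)$. For $\eta=0$ and every $n$, case (b) matches the second up to a factor $(1+B)^2$.

### 4.2 The logistic and exponential losses

Consider the estimates
$$\tilde\beta\in\operatorname*{argmin}_\beta\Big\{\frac1n\sum_{i=1}^nl(Y_i,X_i\beta)+\lambda\sum_{j=1}^p w_j|\beta_j|\Big\}.\tag{4.1}$$
For the logistic loss $l(y,t)=\log(1+e^t)-yt$, set $\alpha=1$. For the exponential loss $l(y,t)=e^{-(2y-1)t/2}$, set $\alpha=1/2$.

Let $d\ge4$ be a power of two dividing $p$, and split the coordinates into blocks of size $d$. Fix a $d\times d$ Hadamard matrix whose first row consists of ones. Let the blocks of $X$ be independent, each equal to a uniformly chosen row times an independent random sign. Then $L=1$ and $\Sigma=I$.

Let $\beta^*$ equal $B/d$ on one block and zero elsewhere, with $B\ge1$ and no measurement error. Then $|f|=B$ with probability $1/d$, and $f=0$ otherwise. Hence $V\le4+e^B/d$.

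**Theorem 4.2.** *Let $N=\lceil d^2e^{2B}\rceil$, $p\ge CN^3$ and $n\ge CN^2\log p$. Fix either loss, and let $w_1,\dots,w_p\ge0$ be arbitrary measurable functions of $X_1,\dots,X_n$. For some choice of the non-zero block, the following holds with probability at least $1/4$. For every $\lambda\ge0$, every solution of (4.1) satisfies*
$$\|\tilde\beta-\beta^*\|_1\ge c\,e^{\alpha B}d\sqrt{\frac{\log p}n},$$
*and, if also $n\ge p^3$,*
$$\|\tilde\beta-\beta^*\|_2^2\ge c\,e^{2\alpha B}\,\frac{d\log p}n .$$

The theorem covers the weights of Types I–III in Huang et al. (2020), with any data-driven $\lambda$. It shows that the exponents in (1.2) cannot be lowered for their estimator. For $B=\log d$ we have $V\le5$, and with $\nu^2=\log p/n$ the orders compare as follows.

| Loss | $\ell_1$ error | Prediction error |
|---|---|---|
| Logistic (lower bound) | $d^2\nu$ | $d^3\nu^2$ |
| Exponential (lower bound) | $d^{3/2}\nu$ | $d^2\nu^2$ |
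| Truncated balancing (upper bound) | $d\nu$ | $d\nu^2$ |

## 5 Proofs

We write $\mathbb P_n$ for the empirical mean and $\mathbb P$ for expectation over a new observation.

### 5.1 Proof of Theorem 2.1

Replace $X_j$, $\beta_j$ and $\lambda$ by $X_j/(L_ww_j)$, $L_ww_j\beta_j$ and $\lambda/L_w$. This leaves the program unchanged and multiplies $\Gamma$ and $D$ by $L_w^2$. We may therefore assume $W=I$ and $L=L_w=1$.

Put $R=2^{15}K\lambda D$ in cases (a) and (c), and $R=\min\{2^{15}K\lambda D,16K\}$ in case (b). In every case,
$$R\ge16\eta^2/\lambda.\tag{5.1}$$
We localize to the $\ell_1$-ball of radius $R$ by the convexity argument of van de Geer (2008).

The logarithms of $\sigma'$, $\omega_\tau$ and $|\psi_\tau(y,\cdot)|$ are all 1-Lipschitz, the last by (2.1). These facts play the role of self-concordance in Bach (2010).

#### Step 1: The size of the tuning parameter

Let $[z]$ be the projection of $z$ onto $[-1,1]$, and define
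$$m(z)=\int_0^z\psi_\tau(Y,f+[s])\,ds,\qquad g_b=m(u+Xb)-m(u).$$
Since $\psi_\tau(Y,\cdot)$ is increasing, $l_\tau(Y,f+z)-l_\tau(Y,f)\ge m(z)$, with equality for $|z|\le1$. As $X\beta^*=f+u$ and $|u|\le1$,
$$l_\tau(Y,X\beta^*+Xb)-l_\tau(Y,X\beta^*)\ge g_b.\tag{5.2}$$
The function $m$ is Lipschitz with constant $G=e|\psi_\tau(Y,f)|$. We have $0<G\le e\tau$ and, by (2.4),
$$\mathrm EG^2=e^2\,\mathrm E\{\omega_\tau(f)^2/\omega(f)\}\le e^2a\tau^2.$$

We use two inequalities from Ledoux and Talagrand (1991, Lemma 6.3 and Theorem 4.12). Let $\Phi$ be convex and increasing, and let $\epsilon_i$ be independent random signs. Symmetrization states that
$$\mathrm E\,\Phi\Big(n\sup_g|(\mathbb P_n-\mathbb P)g|\Big)\le \mathrm E\,\Phi\Big(2\sup_g\Big|\sum_i\epsilon_ig_i\Big|\Big),$$
where $g_i$ is the value of $g$ at observation $i$. Contraction states that, for 1-Lipschitz $\varphi_i$ with $\varphi_i(0)=0$ and bounded $A\subset\mathbb R^n$,
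$$\mathrm E\,\Phi\Big(\tfrac12\sup_{t\in A}\Big|\sum_i\epsilon_i\varphi_i(t_i)\Big|\Big)\le\mathrm E\,\Phi\Big(\sup_{t\in A}\Big|\sum_i\epsilon_it_i\Big|\Big).$$

Let $S=\sup_{\|b\|_1\le R}|(\mathbb P_n-\mathbb P)g_b|$. Apply symmetrization, and then apply contraction conditionally on the data, with $t_i=G_iX_ib$ and $\varphi_i(t)=m_i(u_i+t/G_i)-m_i(u_i)$. Since $\cosh x\le1+x^2$ on $[0,1]$,
$$\mathrm E\exp\Big(\frac{nS}{4e\tau R}\Big)\le\mathrm E\exp\Big(\max_j\Big|\sum_i\frac{\epsilon_iG_iX_{ij}}{e\tau}\Big|\Big)\le2p\Big(\mathrm E\cosh\frac G{e\tau}\Big)^n\le2pe^{na}.$$
By Markov's inequality, with probability at least $1-\delta$,
$$S\le8e\,a\tau R\le\lambda R/4.\tag{5.3}$$

Next, $\omega(f)\ge e^{|f|}$ gives
$$P(\max_i|X_i\beta^*|>T)\le nP(|f|>T-1)\le nVe^{1-T}\le\delta.$$
From now on we assume that (5.3) holds and that $\beta^*$ is feasible.

#### Step 2: Curvature and the basic inequality

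Put $\rho=\omega_\tau(f)/\omega(f)\le1$ and $q(z)=\min\{z^2,|z|\}$. For $0<|s|\le1$, the log-Lipschitz properties give
$$e^{-2}\rho\le\frac{\omega_\tau(f+s)\{\sigma(f+s)-\sigma(f)\}}{s}\le e^2.$$
The numerator is the conditional mean of $\psi_\tau(Y,f+s)$. Integrating,
$$\tfrac12e^{-2}\rho\,q(z)\le\mathrm E\{m(z)\mid X^\circ,X\}\le\tfrac12e^2z^2.$$
Also $q(h)\le4q(u+h)+4u^2$, since $q$ increases with $|z|$ and $q(2z)\le4q(z)$. Therefore
$$\mathbb Pg_b\ge\tfrac1{60}\mathbb P\{\rho\,q(Xb)\}-4\eta^2.\tag{5.4}$$

Let $b$ be the point on the segment from $0$ to $\hat\beta-\beta^*$ with $\|b\|_1=\min\{R,\|\hat\beta-\beta^*\|_1\}$. Put $h=Xb$, so that $|h|\le R$. By convexity, the objective at $\beta^*+b$ is at most its value at $\beta^*$. Combining this with (5.1)–(5.4) yields
$$\tfrac1{60}\mathbb P\{\rho\,q(h)\}+\lambda\|\beta^*+b\|_1\le\lambda\|\beta^*\|_1+\lambda R/2.\tag{5.5}$$
In particular, $\mathbb P\{\rho\,q(h)\}\le90\lambda R$.

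Truncation reduces the curvature only on a small set:
$$P(\rho<1)\le\mathrm E\,\omega_\tau(f)/\tau\le a\tau\le\lambda/100.$$
When $|h|\le16K$, we have both $h^2\le16Kq(h)$ and $h^2\le16KR$. Use the first bound on $\{\rho=1\}$ and the second on $\{\rho<1\}$. This gives
$$\mathbb P\big(h^2\mathbf 1\{|h|\le16K\}\big)\le1441K\lambda R.\tag{5.6}$$

#### Step 3: Error bounds from the compatibility factor

In case (b), and in case (a) with $c\le2^{-15}$, we have $|h|\le R\le16K$. Thus (5.6) already bounds $\mathbb Ph^2$.

Case (c) needs a tail bound. Its proof uses Maurey's sampling argument, in the form used for margin bounds by Schapire et al. (1998).

**Lemma 5.1.** *If $\|X\|_\infty\le1$, then with probability at least $1-\delta$, for all $b\in\mathbb R^p$,*
$$\mathbb P\big[(Xb)^2\mathbf 1\{|Xb|>8\max_i|X_ib|\}\big]\le C\|b\|_1^2\,a\log^2n.$$

*Proof.* For $\theta=2^{-k}$ with $k\ge1$, let $N_k=\lceil32\theta^{-2}\log(8n)\rceil$. Let $\mathcal G_k$ be the set of averages of $N_k$ signed coordinate functions, so $|\mathcal G_k|\le(2p)^{N_k}$.

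A fixed $g$ with $P(|g|>\theta/2)>2N_ka$ satisfies $\max_i|g(X_i)|\le\theta/2$ with probability at most $(\delta/2p)^{2N_k}$. Sum over $g\in\mathcal G_k$ and over $k$. With probability at least $1-\delta$, for all $k$ and all $g\in\mathcal G_k$,
$$\max_i|g(X_i)|\le\theta/2\quad\Longrightarrow\quad P(|g|>\theta/2)\le2N_ka.$$

By homogeneity assume $\|b\|_1=1$. Put $M=\max_i|X_ib|$, and take $\theta=2^{-k}\ge4M$. Form $g$ by averaging $N_k$ independent draws, each equal to $\mathrm{sign}(b_j)x_j$ with probability $|b_j|$. For each $x\in[-1,1]^p$, Hoeffding's inequality shows that $|g(x)-xb|>\theta/4$ has probability at most $1/(4n)$.

By a union bound and Markov's inequality, some realization of $g$ satisfies both
$$\max_i|g(X_i)-X_ib|\le\theta/4\qquad\text{and}\qquad P(|g(X)-Xb|>\theta/4)\le1/n.$$
Consequently $P(|Xb|>\theta)\le2N_ka+1/n\le C\theta^{-2}a\log n$.

Now split the expectation over the shells $\theta<|Xb|\le2\theta$. Those with $\theta<n^{-1/2}$ contribute at most $4/n$ in total. Any other shell that meets $\{|Xb|>8M\}$ has $\theta>4M$, and so contributes at most $Ca\log n$. There are at most $\log_2n$ such shells. ∎

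In case (c), feasibility of $\hat\beta$ and $\beta^*$ gives $\max_i|X_ib|\le2T=2K$. On the event of Lemma 5.1,
$$\mathbb P\big(h^2\mathbf 1\{|h|>16K\}\big)\le CR^2a\log^2n\le K\lambda R,$$
provided the constant $c$ in (c) is small enough. So in all three cases,
$$\mathbb Ph^2\le1442K\lambda R.\tag{5.7}$$

Suppose that $\|b\|_1=R$. Then (5.5) gives $\|b_{H^c}\|_1\le\|b_H\|_1+\|b\|_1/2$, that is, $\|b_{H^c}\|_1\le3\|b_H\|_1$. By Definition 1 and (5.7),
$$R^2\le16\|b_H\|_1^2\le16\Gamma\,\mathbb Ph^2<2^{15}K\lambda D\,R.$$
This is impossible if $R=2^{15}K\lambda D$. The only other possibility is $R=16K$ in case (b). There (5.5) gives $R\le2\|\beta^*\|_1+R/2$, so $R\le4\|\beta^*\|_1<16K$, again a contradiction.

Hence $\|b\|_1<R$ and $b=\hat\beta-\beta^*$. Together with (5.7), this proves the theorem. ∎

*Proof of Remark 3.* In the normalized problem $\Gamma\ge1$, as one sees by taking a coordinate vector in $H$. Since $\omega\ge4$, (2.4) gives $a\tau\ge\min\{1,2\sqrt a\}\ge1/n$. Thus $1/n\le R\le1$ in case (a).

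In the original coordinates, the ball in Step 1 lies inside $\{b:L\|b\|_1\le R\}$, which does not depend on $W$. Apply Step 1 to these larger balls at the $O(\log n)$ radii $1.1^{-k}\in[1/n,1]$. Since $1.1\cdot8e<25$, the bound $S\le\lambda R/4$ then holds for all admissible $W$ and $\lambda$ at once. Feasibility of $\beta^*$ does not involve $W$ or $\lambda$, and the rest of the proof is deterministic. ∎

### 5.2 Proof of Theorem 3.1

The function $\tau\mapsto\mathrm E\,\omega_\tau(f)/\tau$ is continuous, non-increasing and equal to one on $(0,4]$. So there is a unique $\tau_*>0$ with $\mathrm E\,\omega_{\tau_*}(f)=a\tau_*^2$, and
$$4\le\tau_*\le1/a\le n,\qquad2\sqrt a\le a\tau_*\le\sqrt{Va}.\tag{5.8}$$
For $\tau\ge\tau_*$ we have $\mathrm E\,\omega_\tau(f)\le a\tau^2$. For $\tau\le\tau_*$ we have $\mathrm E\,\omega_\tau(f)\ge a\tau\tau_*$.

The interval $[\tau_*,2^{21}\tau_*]$ contains at most 22 powers of two. By (5.8) and the hypothesis, Theorem 2.1(a) applies to each of them. With probability at least $1-66\delta$, all the corresponding estimates satisfy the claimed bounds. For small $c$, they also satisfy $|X\hat\beta_\tau-f|\le2$ almost surely. The smallest of these powers of two, denoted by $\tau_0$, belongs to $\mathcal T$. It remains to show that $\hat\tau\in[\tau_*,2^{21}\tau_*]$.

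For a variable $Z\in[0,M]$, convexity gives $\mathrm Ee^{\pm Z/M}\le\exp\{(e^{\pm1}-1)\mathrm EZ/M\}$. Hence each of the inequalities
$$\tfrac12\mathbb PZ-2Ma\le\mathbb P_n'Z\le2\mathbb PZ+2Ma$$
fails with probability at most $(\delta/2p)^2$. Condition on the first sample, and apply them to
$$g=\omega_\tau(X\hat\beta_{\tau'})\le\tau\qquad\text{and}\qquad\psi^2=\psi_\tau(Y,X\hat\beta_{\tau'})^2\le\tau^2.$$
Since $|\mathcal T|\le p$, they hold for all $\tau,\tau'\in\mathcal T$ with probability at least $1-\delta$. Write $Q(\tau,\tau')=\mathbb P_n'(g-2^{-12}\psi^2)$.

For any pilot, $\mathrm E(\psi^2\mid X^\circ,X)\ge g^2/\omega(f)$. Moreover,
$$2g-2^{-13}g^2/\omega(f)\le\min\{2\tau,\ 2^{13}\omega(f)\}\le2^{13}\omega_\tau(f).$$
Thus $Q(\tau,\tau')\le2^{13}\mathrm E\,\omega_\tau(f)+4a\tau^2$, and no $\tau\ge\tau_*$ is flagged.

For the pilot $\tau_0$, we have $g\ge e^{-2}\omega_\tau(f)$ and $\mathbb P\psi^2\le e^4\,\mathrm E\,\omega_\tau(f)$. Therefore
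$$Q(\tau,\tau_0)\ge\big(\tfrac12e^{-2}-2^{-11}e^4\big)\mathrm E\,\omega_\tau(f)-4a\tau^2\ge\tfrac1{32}\mathrm E\,\omega_\tau(f)-4a\tau^2.$$
If $\tau\le2^{-20}\tau_*$, the right side is at least $(2^{15}-4)a\tau^2$, so $\tau$ is flagged. It follows that $2^{-21}\tau_*\le\check\tau\le\tau_*$, also when nothing is flagged. ∎

### 5.3 Proof of Theorem 4.1

Let $X$ be uniform on $\{-1,1\}^p$, and let $\mathbf e_j$ denote the coordinate vectors. It suffices to prove the bounds for the sampling term and the measurement error term separately.

*Sampling term.* Take $X^\circ=X$, $t=\min\{\sqrt r/30,1\}$, and an integer $1\le s\le d-1$ with $st^2\le1$. Choose $s$ disjoint subsets of $\{2,\dots,p\}$, each of size $M=\lfloor p/d\rfloor\ge4$. Draw $j_k$ uniformly from the $k$th subset, independently, and put
$$\beta^*=(B-1)\mathbf e_1+t\sum_{k=1}^s\mathbf e_{j_k}.$$
Since $(\cosh t)^s\le e^{1/2}$ and $B\ge2$,
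$$V=2+2\cosh(B-1)(\cosh t)^s\le\omega(B).$$
Writing $x_1$ for the first coordinate of $X$, we also have $\mathrm E\sigma'(f)\le\mathrm Ee^{-x_1f}\le e^{3/2-B}$.

Changing one $j_k$ changes $f$ by at most $2t\le2$. By Taylor's formula, the Kullback–Leibler divergence between the two samples is at most
$$2ne^2t^2\,\mathrm E\sigma'(f)\le70ne^{-B}t^2\le\tfrac14\log M.$$
Apply Fano's inequality conditionally on the other indices. Any estimate of $j_k$ is wrong with probability at least $3/4-\log2/\log M\ge1/4$.

Estimate $j_k$ by the position of the largest entry of $\tilde\beta$ in the $k$th subset. A mistake forces a coordinate error of at least $t/2$ in that subset. The number of mistakes is at most $s$ and has mean at least $s/4$, so it is at least $s/8$ with probability at least $1/8$. On that event,
$$\|\tilde\beta-\beta^*\|_1\ge st/16,\qquad\|\tilde\beta-\beta^*\|_2^2\ge st^2/32.$$
The same probability bound holds for some fixed choice of the indices.

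For $\mathcal P_B$, take $s=\min\{d-1,\lfloor1/t\rfloor\}$, which ensures $\|\beta^*\|_1\le B$. For $\mathcal P$, take $s=\min\{d-1,\lfloor1/t^2\rfloor\}$. These choices give the three sampling terms.

*Measurement error term.* Let $b$ be supported on $\{2,\dots,d\}$, with $\|b\|_1\le1$ and $\|b\|_2\le\eta$. Consider two models. The first has parameter $(B-1)\mathbf e_1$ and $X^\circ=X$. The second has parameter $(B-1)\mathbf e_1+b$ and
$$X^\circ=X-\frac{Xb}{B-1}\,\mathbf e_1^T.$$
Both have $f=(B-1)x_1$, and the second has $u=Xb$. So both belong to $\mathcal P_B$ and give the same law of $(X,Y)$. In any given norm, the error under one of them is at least $\|b\|/2$ with probability at least $1/2$.

For prediction take $b=\eta\mathbf e_2$. For the $\ell_1$ error take $d-1$ equal entries with $\|b\|_1=\min\{\sqrt{d-1}\,\eta,1\}$. ∎

### 5.4 Proof of Theorem 4.2

Small penalties fit noise, and large penalties cause bias. This division follows Bellec (2018).

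We use Talagrand's Sudakov minoration for random signs (see Bednorz and Latała, 2014, Section 2). If $t_1,\dots,t_M\in[-1,1]^k$ have pairwise Euclidean distances at least $A$, then
$$\mathrm E\max_{j\le M}\sum_i\epsilon_it_{ji}\ge c\min\{A\sqrt{\log M},\ A^2\}.\tag{5.9}$$

Choose the non-zero block $H$ uniformly at random, independently of the covariates. It suffices to prove the probability bound under this mixture. Put $\nu=\sqrt{\log p/n}$, so that $3N\nu\le1$. Define
$$\xi_i=\frac1d\sum_{j\in H}X_{ij}\in\{0,\pm1\},\qquad Z_i=-l'(Y_i,B\xi_i),\qquad k_i=l''(Y_i,B\xi_i),\qquad S_j=\frac1n\sum_iX_{ij}Z_i.$$
Both losses satisfy $|l'''|\le l''$. Given $H$ and the covariates, direct calculation shows the following.

- $\mathrm EZ_i=0$ and $\mathrm EZ_i^2\le1/4$. If $\xi_i=0$, then $2Z_i$ is a random sign.
- $k_i\le e^{(1-\alpha)B}/4$ and $\mathrm Ek_i^2\le1/16$. If $\xi_i\ne0$, then $\mathrm Ek_i\le e^{-\alpha B}$.

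#### Step 1: A good event

Let $\hat\Sigma=\mathbb P_nX^TX$. By Hoeffding's inequality, all entries of $\hat\Sigma-I$ are at most $3\nu$ in absolute value, except with probability $p^{-2}$. On this event, every principal submatrix of $\hat\Sigma$ of order at most $N$ has norm at most 2. Also, any two columns differ in at least
$$n\{(1-3\nu)/2-(1/d+3\nu)\}\ge n/8$$
of the rows with $\xi_i=0$.

Select the $\lceil p/(2d)\rceil$ blocks of smallest mean weight, and a coordinate of smallest weight in each. From these coordinates form $N$ disjoint groups of size at least $\sqrt p$, which is possible since $p\ge16N^3$. The groups depend only on the covariates. Let $\bar w$ be the mean weight on $H$. With probability at least $1/2$, every selected coordinate has $w_j\le\bar w$.

Condition on $H$ and on covariates satisfying the bound on $\hat\Sigma$. Use Jensen's inequality to discard the rows with $\xi_i\ne0$, and then apply (5.9). The maximum of $S_j$ over each group has mean at least $4c_1\nu$, for a numerical $c_1>0$. Its variance is at most $1/(4n)$ by the Efron–Stein inequality, and $\mathbb P_n(\xi Z)$ also has variance at most $1/(4n)$.

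By Chebyshev's and Markov's inequalities, except with probability $C/\log p$, at least half of the groups have maximum at least $2c_1\nu$, and $|\mathbb P_n(\xi Z)|\le c_1\nu/2$. So there is a set $J$ of selected coordinates such that
$$N/2\le|J|\le N,\qquad S_j\ge2c_1\nu\ \ (j\in J),\qquad|\mathbb P_n(\xi Z)|\le c_1\nu/2.\tag{5.10}$$

By Markov's inequality, with probability at least $9/10$,
$$\mathbb P_n(|\xi|k)\le10e^{-\alpha B}/d.\tag{5.11}$$

Finally, suppose $n\ge p^3$. The matrix $\mathbb P_n(|\xi|kX^TX)$ has mean at most $e^{-\alpha B}I$. Both this matrix and $\hat\Sigma$ have expected squared Frobenius deviation at most $p^2/n$. So, except with probability $2N/p$,
$$\mathbb P_n(|\xi|kX^TX)\preceq2e^{-\alpha B}I,\qquad\hat\Sigma\preceq2I.\tag{5.12}$$

If the constant in $p\ge CN^3$ is large enough, all these events hold together with probability at least $1/4$. None of them involves $\lambda$.

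#### Step 2: The KKT conditions

Let $b=\tilde\beta-\beta^*$. Suppose first that $\|b\|_1\ge1/d$. Then $\|b\|_1\ge de^B\nu$, because $N\nu\le1$. If $n\ge p^3$, also $\|b\|_2^2\ge1/(pd^2)\ge de^{2B}\nu^2$. Both claims hold in this case.

Now suppose $\|b\|_1<1/d$. Then $\tilde\beta_j>0$ on $H$, and $h_i=X_ib$ satisfies $|h_i|\le1$. Put
$$\zeta_i=l'(Y_i,B\xi_i+h_i)-l'(Y_i,B\xi_i),$$
so that $|\zeta_i|\le e\,k_i|h_i|$. The KKT conditions read
$$S_j-\frac1n\sum_iX_{ij}\zeta_i=\lambda w_js_j,\qquad|s_j|\le1,\qquad s_j=1\ \text{ for }j\in H.$$

*Case $\lambda\bar w\le c_1\nu$.* By (5.10), $n^{-1}\sum_iX_{ij}\zeta_i\ge c_1\nu$ for every $j\in J$. The submatrix of $\hat\Sigma$ on $J$ has norm at most 2, so
$$c_1^2N\nu^2/2\le2\,\mathbb P_n\zeta^2\le2e^{2(1-\alpha)B}\,\mathbb P_nh^2.$$
Thus $\mathbb P_nh^2\ge c\,d^2e^{2\alpha B}\nu^2$. Both claims follow, since $\mathbb P_nh^2\le\|b\|_1^2$ always, and $\mathbb P_nh^2\le2\|b\|_2^2$ under (5.12).

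*Case $\lambda\bar w>c_1\nu$.* Averaging the KKT conditions over $H$ gives $\mathbb P_n(\xi Z)-\mathbb P_n(\xi\zeta)=\lambda\bar w$. By (5.10),
$$c_1\nu/2\le|\mathbb P_n(\xi\zeta)|\le e\,\mathbb P_n(|\xi|k|h|).$$
By (5.11), the right side is at most $Ce^{-\alpha B}\|b\|_1/d$. Under (5.12), the Cauchy–Schwarz inequality also bounds it by $Ce^{-\alpha B}\|b\|_2/\sqrt d$. These are the two claims. ∎

## 6 Summary

For bounded covariates, a weighted Lasso with a truncated balancing loss has squared prediction error of order $Vd^*\log p/n+\eta^2$. This improves the factor $e^{2LB}$ for the likelihood and the factor $e^{LB}$ for the exponential loss. Neither of those losses can reach the new rate through tuning or covariate-dependent weights. For $p\ge d^{*2}$, the rate is minimax optimal throughout the range of $\ell_1$-consistency.

Outside that range, our upper and lower bounds differ by the factor $K^2$, and we have no guarantee for the data-dependent tuning. We also do not claim optimal dependence on the restricted eigenvalue, and we do not treat unbounded measurement error.
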